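# Rates and efficiency of maximum likelihood over Hölder balls when ⌈p⌉ > d/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider maximum likelihood over a Hölder ball of order $p$ on $[0,1]^d$. Entropy methods give the optimal rate and efficient plug-in estimates only for $p>d/2$. We show that $\lceil p\rceil>d/2$ suffices at interior points of the ball, for log-density estimation and for exponential family regression with a regular design. This adds the non-Donsker range $(d-1)/2<p\le d/2$ in each odd dimension, and covers every $p>0$ when $d=1$. The estimate attains the optimal rate in the supremum norm. Its plug-in estimates of linear functionals of the density or mean are efficient if the representer has more than $d/2$ derivatives in $L_1$. So is its estimate of the slope in a Gaussian partially linear model, under the same condition on the least favorable direction. For densities, the exponent $d/2$ for the representer cannot be lowered, and for integer $p$ the condition on $p$ cannot be weakened.

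## 1. Introduction

Suppose that the law of $n$ i.i.d. observations is indexed by a function $\phi_0$ in a set $\Phi$, and let $\gamma_n(\phi)$ be the average log-likelihood. An $\varepsilon_n$-MLE is an estimate $\hat\phi_n\in\Phi$ with $\gamma_n(\hat\phi_n)\ge\sup_\Phi\gamma_n-\varepsilon_n$. Wong and Severini (1991) proved two main results about such estimates at interior points $\phi_0$. Their Theorem 2 gives the rate $n^{-\alpha/(2\alpha+1)}$ when the scores have entropy of order $\varepsilon^{-1/\alpha}$ with $\alpha>1/2$. Their Theorem 5 gives efficiency of plug-in estimates. It assumes a rate faster than $n^{-1/4}$, equicontinuity conditions of Donsker type, and a representer in the span of $\Phi-\phi_0$.

For a Hölder ball of order $p$ in dimension $d$ we have $\alpha=p/d$, so both theorems need $p>d/2$. When $p\le d/2$ the ball is not a Donsker class, and the minimax rate is no faster than $n^{-1/4}$.

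We show that, for densities and exponential family regression, it is enough that $\lceil p\rceil>d/2$, provided that $\phi_0$ is interior and the design is regular. Theorem 1 gives the optimal rate $(\log n/n)^{p/(2p+d)}$ in the supremum norm. Theorem 2, the main result, gives efficiency for linear functionals whose representer lies in a Besov space $B^t_{1,\infty}$ with $t>d/2$. Theorem 3 treats the Gaussian partially linear model. The estimate is the ordinary MLE, with no sieve, undersmoothing, sample splitting or bias correction. In dimension three, for instance, the density MLE estimates moments efficiently for every $p>1$, while for $p=1$ it need not estimate the mean at rate $n^{-1/2}$.

The usual proofs compare $\hat\phi_n$ with $\phi_0$. For $p\le d/2$ this loses too much, because $\hat\phi_n$ gains a great deal of likelihood by fitting noise at fine scales. We compare it instead with random functions that gain nearly as much, stay close to $\phi_0$, and satisfy the Hölder constraint with a margin. The margin at distance $\ell$ is proportional to $\ell^{\lceil p\rceil-p}$, which is just what a smooth perturbation needs. Its cost is summable over scales when $\lceil p\rceil>d/2$.

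We now describe the closest earlier work. Birgé and Massart (1993) and Wong and Shen (1995) extended the rate theory to bracketing entropy. For $\alpha<1/2$ that theory gives the slower rate $n^{-\alpha/2}$, and Birgé and Massart showed that entropy alone cannot give a better exponent. Han (2021) obtained optimal rates for non-Donsker classes with a set structure. Kur, Putterman and Rakhlin (2023) traced the suboptimality of least squares over convex classes to bias. For Lipschitz regression, Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026) proved uniform bounds by local perturbation, and Wang (2026) showed that least squares is suboptimal for $d\ge2$.

Nickl (2007) and Gach and Pötscher (2011) proved plug-in limit theorems for the MLE over univariate Sobolev balls of order above $1/2$. Mammen and van de Geer (1997) treated penalized partially linear models, also in the Donsker range. Estimates designed for the purpose can be efficient at lower smoothness [Donald and Newey (1994), Bickel and Ritov (2003)]. We know of no earlier efficiency theorem for the MLE over a non-Donsker Hölder ball.

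Several devices below have precedents. Moving toward an interior point to obtain a score equation appears in Wong and Severini (1991) and Nickl (2007). Our use of covering and concentration is close to that of Kur, Putterman and Rakhlin (2023). Cheng and Zhang (2026) average translated fits on a periodic box and glue local fits in convex regression. The induction over scales is modeled on elliptic regularity theory.

Section 2 states the theorems. Section 3 applies them to the distribution function and gives two counterexamples. Section 4 contains the proofs.

## 2. Main results

### 2.1. Regularity conditions

Let $D=[0,1]^d$ and $p>0$, and put
$$q=\lceil p\rceil,\qquad m=q-1,\qquad \beta=p-m\in(0,1].$$
Write $\nabla^jf$ for the array of the $d^j$ partial derivatives of order $j$, with the Euclidean norm. Set
$$\Delta f(x,y)=\frac{\nabla^mf(x)-\nabla^mf(y)}{|x-y|^\beta},\qquad [f]=\sup_{x\ne y}|\Delta f(x,y)|,$$
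where the supremum is over the domain of $f$. For positive constants $L,L_0,\dots,L_m$, let
$$\Phi=\{\phi\in C^m(D):\ [\phi]\le L,\ \ \|\nabla^j\phi\|_\infty\le L_j\ \text{ for }0\le j\le m\}.$$
We observe i.i.d. copies of $(X,Y)$, and $E_n$ denotes the empirical mean.

**Condition 1.** One of the following models holds.

(D) *Density estimation.* $X$ has density $e^{\phi_0}$ on $D$, and the likelihood is maximized over those $\phi\in\Phi$ with $\int e^\phi=1$. Here we put $Y=1$ and $A=\exp$, and $\nu_n$ is Lebesgue measure on $D$.

(R) *Regression.* Given $X=x$, $Y$ has density $\exp\{y\phi_0(x)-A(\phi_0(x))\}$ in a nondegenerate exponential family whose natural parameter space contains $[-L_0,L_0]$ in its interior. The density of $X$ on $D$ is bounded away from zero and infinity. If $p\le d/2$, this density is also Hölder continuous with exponent $\min(p,1)$. Here $\nu_n$ is the empirical law of the $X_i$.

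**Condition 2.** $\phi_0$ satisfies all the inequalities defining $\Phi$ strictly.

**Condition 3.** $\lceil p\rceil>d/2$.

The two models correspond to Examples 1 and 2 of Wong and Severini. In both, $\gamma_n(\phi)=E_n[Y\phi(X)]-\int A(\phi)\,d\nu_n$ up to a term free of $\phi$. The score is
$$\gamma_n'(\phi)[v]=E_n[Yv(X)]-\int vA'(\phi)\,d\nu_n .$$
At $\phi_0$ it equals
$$Z_n(v)=(E_n-E)[\xi(X,Y)v(X)],$$
where $\xi=1$ in model (D) and $\xi(x,y)=y-A'(\phi_0(x))$ in model (R).

Estimates are taken to be measurable. Positive constants $c,C$ may depend on the model, $\Phi$ and $\phi_0$. Further dependence is shown by a subscript.

### 2.2. Convergence rate

Fix a smooth function $\zeta:\mathbb R^d\to[0,1]$ that equals one on $[-1,1]^d$ and has support in $(-2,2)^d$. For dyadic $r\le1$ and $z\in r\mathbb Z^d\cap D$, put
$$Q_z=D\cap(z+[-2r,2r]^d),\qquad \zeta_z(x)=\zeta\Big(\frac{x-z}r\Big).$$
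For $s>0$ let
$$\sigma_s(x,y)=\min\{1,|x-y|/s\}^{1-\beta}.$$
The following lemma supplies the comparison functions.

**Basic Lemma.** *Assume Conditions 1–3. There is $c_1>0$ such that, for each $\tau\in(0,1)$, the following holds with suitable $r_\tau,K_\tau,c_\tau>0$. Let $r\le r_\tau$ be dyadic with $nr^{2p+d}\ge K_\tau$, and let $z\in r\mathbb Z^d\cap D$. With probability at least $1-6\exp(-c_\tau nr^{2p+d})$, there is $\phi_z\in C^m(Q_z)$ such that*
$$|\phi_z-\phi_0|\le\tau r^p,\qquad |\Delta\phi_z|\le L-c_1\sigma_r\qquad\text{on }Q_z,\tag{2.1}$$
*and*
$$Z_n\big(\zeta_z(\phi-\phi_z)\big)\le\tau r^{2p+d}\quad\text{for all }\phi\in\Phi\text{ with }\|\phi-\phi_0\|_\infty\le r^p.\tag{2.2}$$

Write $h_n=(\log n/n)^{1/(2p+d)}$.

**Theorem 1.** *Assume Conditions 1–3, and let $\hat\phi_n$ be an $\varepsilon_n$-MLE with $\varepsilon_n=O(\log n/n)$. Then*
$$\|\hat\phi_n-\phi_0\|_\infty=O_P(h_n^p).$$

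**Remark.** This is the minimax rate for the supremum norm [Khas'minskii (1978), Stone (1982)]. With $\alpha=p/d$ it reads $(\log n/n)^{\alpha/(2\alpha+1)}$. For $\alpha<1/2$ it improves the entropy bound $n^{-\alpha/2}$ by a power of $n$, and does so in a stronger norm.

### 2.3. Estimation of smooth functionals

For $v\in L_2(D)$ define
$$\rho_v=E[Yv(X)],\qquad \hat\rho_v=\int vA'(\hat\phi_n)\,d\nu_n .$$
In model (D), these are $\int ve^{\phi_0}$ and $\int ve^{\hat\phi_n}$. In model (R), the design law is regarded as unknown, and $\hat\rho_v$ replaces it by its empirical version. Function spaces on $D$ consist of restrictions of functions on $\mathbb R^d$.

**Theorem 2.** *Assume Conditions 1–3, let $d/2<t<q$, and let $\hat\phi_n$ be an $\varepsilon_n$-MLE. For every $v\in B^t_{1,\infty}(D)$,*
$$\hat\rho_v-E_n[Yv(X)]=O_P\big(h_n^{p+t}+\varepsilon_n^{1/2}\big).\tag{2.3}$$
*The same bound holds for the supremum of the absolute difference over the unit ball of the Sobolev space $H^t(D)$. If $\varepsilon_n=o(1/n)$, then*
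$$\sqrt n(\hat\rho_v-\rho_v)\to N\big(0,\operatorname{Var}(Yv(X))\big)$$
*in law, and $\hat\rho_v$ is regular and asymptotically efficient.*

**Remarks.** (i) The spaces decrease as $t$ increases, so efficiency holds whenever $v\in B^t_{1,\infty}$ for some $t>d/2$. This requirement does not involve $p$. For $d=1$ it admits every function of bounded variation.

(ii) In model (D), Theorems 1 and 2 also give efficiency for a nonlinear functional $\rho$ if, for such a $v$ and some $w>d/(2p)$,
$$\Big|\rho(\phi)-\rho(\phi_0)-\int v(e^\phi-e^{\phi_0})\Big|\le C\|\phi-\phi_0\|_\infty^{1+w}.$$
A quadratic remainder meets this requirement only when $p>d/2$.

(iii) The proofs use the form of $\Phi$, in which each derivative is constrained separately. They do not apply to every set with the same entropy.

### 2.4. Semiparametric models

Suppose that we observe $(T,X,Y)$ with
$$Y=\theta_0T+\phi_0(X)+e,$$
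where $T$ is bounded and $e$ is standard normal and independent of $(T,X)$. The least favorable direction is $v^*(x)=E(T\mid X=x)$. The minimal Fisher information is $i_\theta=E(T-v^*(X))^2$.

**Theorem 3.** *Let $X$ be as in model (R), and assume Conditions 2 and 3. Suppose that $i_\theta>0$ and that $v^*\in B^t_{1,\infty}(D)$ for some $t>d/2$. If $(\hat\theta_n,\hat\phi_n)$ is an $\varepsilon_n$-MLE over $\mathbb R\times\Phi$ with $\varepsilon_n=o(1/n)$, then*
$$\sqrt n(\hat\theta_n-\theta_0)=i_\theta^{-1}\sqrt n\,E_n[(T-v^*(X))e]+o_P(1).$$
*Thus $\hat\theta_n$ is efficient, with limit law $N(0,i_\theta^{-1})$.*

For $d=1$ this holds for every $p>0$, although the exponent in the minimax rate for $\phi_0$ tends to zero with $p$.

## 3. Examples

All three examples concern model (D).

**Example 1 (The distribution function).** Let $d=1$. Put $\hat F_n(x)=\int_0^xe^{\hat\phi_n}$, and let $F_n$ be the empirical distribution function. The next result is an analogue of the theorem of Kiefer and Wolfowitz (1976) for monotone densities.

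**Proposition 1.** *For $d=1$ and every $p>0$, under Condition 2, any $\varepsilon_n$-MLE satisfies*
$$\sup_x|\hat F_n(x)-F_n(x)|=O_P\big((\log n/n)^{(p+1)/(2p+1)}+\varepsilon_n^{1/2}\big).$$

If $\varepsilon_n=o(1/n)$, the right side is $o_P(n^{-1/2})$. Then $\hat F_n$ obeys Donsker's theorem, and its quantiles and other Hadamard differentiable functionals have the same limits as those of $F_n$.

**Example 2 (Integer smoothness).** For integer $p$, Condition 3 reduces to $p>d/2$, and it is sharp.

**Proposition 2.** *Let $p\le d/2$ be an integer, and let $L_0,\dots,L_m$ be large enough in terms of $L$, $p$ and $d$. There are a polynomial $\phi_0$ satisfying Condition 2 and a polynomial $v$ such that, for the exact MLE, $\sqrt n(\hat\rho_v-\rho_v)$ is not tight.*

We do not settle the case of noninteger $p$ with $\lceil p\rceil\le d/2$.

**Example 3 (Rough representers).** The exponent $d/2$ in Theorem 2 cannot be lowered. The obstruction is of the kind studied by Bickel and Ritov (2003).

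**Proposition 3.** *Let $p>0$ and $0<t<d/2$, and let $\hat\phi_n$ be any estimates with values in $\Phi$. There are a log-density $\phi_0$ satisfying Condition 2 and a function $v$ in the Hölder space $C^t(D)$ such that $\sqrt n(\hat\rho_v-\rho_v)$ is not tight.*

## 4. Technical proofs

We begin with two elementary lemmas.

**Lemma 1.** *Let $Q$ be a box with all sides at least $cs$, and let $0<\tau\le1$. Suppose that $[f]\le C$ and $|f|\le C\tau s^p$ on $Q$.*

*(a) $|\nabla^jf|\le C\tau^{\beta/p}s^{p-j}$ for $0\le j\le m$.*

*(b) If $\|f\|_\infty=s^p$, then $|f|\ge s^p/2$ on a subcube of side $cs$ that contains a maximizer of $|f|$.*

*(c) Let $\Omega\supset Q$ be $D$ or $\mathbb R^d$. Let $b:\Omega\to[0,1]$ be smooth and vanish outside $Q$, with $|\nabla^jb|\le Cs^{-j}$ for $j\le q$. Extend $bf$ by zero. Then, for $x,y\in\Omega$,*
$$\big|\Delta(bf)(x,y)-\min\{b(x),b(y)\}\,\Delta f(x,y)\big|\le C\tau^{\beta/p}\sigma_s(x,y).$$
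*The second term is read as zero if either point is outside $Q$. The left side vanishes if both are.*

**Proof.** Take a cube of side $c\tau^{1/p}s$ in $Q$ that contains $x$. The Taylor polynomial of $f$ of degree $m$ at $x$ is bounded by $C\tau s^p$ on this cube. Equivalence of norms on polynomials gives $|\nabla^jf(x)|\le C\tau^{1-j/p}s^{p-j}$, which proves (a). Part (b) follows from (a) if $p>1$, and from $[f]\le C$ otherwise.

For (c), put $\tau'=\tau^{\beta/p}$. By (a) and Leibniz's rule, the function $\nabla^m(bf)-b\nabla^mf$ is bounded by $C\tau's^\beta$ on $Q$ and has Lipschitz constant at most $C\tau's^{\beta-1}$. Also
$$|b(x)-b(y)|\,\|\nabla^mf\|_\infty\le C\tau's^\beta\min\{1,|x-y|/s\}.$$
Dividing by $|x-y|^\beta$ proves the claim for $x,y\in Q$. If $x\in Q$ and $y\notin Q$, use $|\nabla^jb(x)|\le Cs^{-j}\min\{1,|x-y|/s\}$ for $j\le m$. ∎

For i.i.d. pairs $(X_i,\xi_i)$ write
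$$S(f)=\sum_{i=1}^n\{\xi_if(X_i)-E\,\xi_if(X_i)\}.$$
We shall use the moment condition
$$nE|\xi_1|^k\le k!\,C^kN,\tag{4.1}$$
where $N\ge1$.

**Lemma 2.** *(a) Suppose that (4.1) holds for all $k\ge1$. Let $M$ be the supremum of $S$ over a separable class of functions bounded by $b$. Then*
$$P(|M-EM|>y)\le2\exp\big[-c\min\{y^2/(Nb^2),\,y/b\}\big].$$

*(b) Suppose that (4.1) holds for $k=1,2$. Let $\mathcal F$ be bounded by $C$, with supremum norm entropy at most $C\varepsilon^{-d/p}$. If $p>d/2$, then $E\sup_{\mathcal F}|S|\le C\sqrt N$. If $p\le d/2$, then $E\sup_{\mathcal F}|S|\le C_\kappa N^{1/2+\kappa/d}$ for every $\kappa>d/2-p$.*

**Proof.** The $i$th Doob martingale difference of $M$ is at most $b(|\xi_i|+E|\xi_i|)$ in absolute value. Bernstein's inequality for martingales gives (a), as in Yurinskii (1976).

For (b), symmetrize and chain conditionally on the data, stopping at accuracy $\varepsilon$. Taking expectations gives the bound
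$$C\Big(\varepsilon N+\sqrt N+\sqrt N\int_\varepsilon^1y^{-d/(2p)}\,dy\Big).$$
Now take $\varepsilon=N^{-p/d}$. ∎

Bounded sets in the Hölder space of order $p$ on a box have the entropy required in (b) [van der Vaart and Wellner (1996), Theorem 2.7.1].

The main work concerns the case $p\le d/2<q$. In this case $\beta<1$ and $d<2p+1$. Fix $\kappa$ such that, with $\vartheta=1/2+\kappa/d$,
$$\frac d2-p<\kappa<\min\Big(1-\beta,\frac d2\Big),\qquad 2p(1-\vartheta)+\vartheta\min(p,1)-p>0.\tag{4.2}$$
Such a choice is possible. At $\kappa=d/2-p$, the last expression equals $p^2/d$ if $p\le1$, and equals $\{2p^2-p-d(p-1)\}/d>1/d$ if $p>1$.

Fix a large constant $B$, depending only on $L$, $p$ and $d$, to dominate the Taylor remainders below. For a box $Q$ and $0<\rho\le1$ put
$$\mathcal G_Q(\rho)=\{f\in C^m(Q):[f]\le L,\ |f|\le B\rho^p\}.$$
Let $\mathcal G(\rho)$ be the corresponding class of $8\mathbb Z^d$-periodic functions on $\mathbb R^d$.

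Put $w_j=(1-2^{\beta-1})2^{-j(1-\beta)}$ for $j\ge0$, so that $\sum w_j=1$. A *mixture of scale $s$* is a function $g=\sum_jw_jg_j$, where either $g_j\in\mathcal G(2^{-j}s)$ for all $j$, or $g_j\in\mathcal G_Q(2^{-j}s)$ for all $j$ and $Q$ has sides at least one. Every such mixture satisfies
$$|g|\le Bs^p,\qquad |\Delta g(x,y)|\le\min\big\{L-c_0\sigma_s(x,y),\ C(s/|x-y|)^\beta\big\}.\tag{4.3}$$
Indeed, Lemma 1(a) gives $|\Delta g_j(x,y)|\le C(2^{-j}s/|x-y|)^\beta$. This is at most $L/2$ when $2^{-j}s\le c|x-y|$, and those indices have total weight at least $c\sigma_s(x,y)$.

The next lemma says that functions of small amplitude fit stationary noise almost as well as the whole ball.

**Lemma 3.** *Let $p\le d/2<q$. Let $X_1$ be uniform on the torus $\mathbb R^d/8\mathbb Z^d$ and independent of $\xi_1$, and assume (4.1) for all $k\ge1$. Let $Q\subset[-2,2]^d$ be a nondegenerate box with integer vertices, and put*
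$$V(\rho)=E\sup_{f\in\mathcal G_Q(\rho)}S(1_Q\zeta f).$$
*Then $V(1)-V(\rho)\le C\sqrt N\rho^{-\kappa}$ for $0<\rho\le1$.*

**Proof.** *Step 1: the periodic problem.* Put $W(\rho)=E\sup_{\mathcal G(\rho)}S$. For $v\in\mathcal G(\rho)$, let $F(v)$ be the supremum of $S(f)$ over periodic $f$ with $[f]\le L$ and $\|f-v\|_\infty\le B(\rho/2)^p$.

The function $F$ is concave and upper semicontinuous, and $EF(v)$ is unchanged by translating $v$. The average of all translates of $v$ is a constant $\bar v$. Jensen's inequality and $ES(1)=0$ therefore give
$$EF(v)\le EF(\bar v)=W(\rho/2).$$

Cover $\mathcal G(\rho)$ by at most $\exp(C\rho^{-d})$ balls of radius $B(\rho/2)^p$ with centers in $\mathcal G(\rho)$. Then $\sup_{\mathcal G(\rho)}S$ is at most the largest value of $F$ at a center. By Lemma 2(a), for $\rho\ge N^{-1/d}$,
$$W(\rho)-W(\rho/2)\le C\rho^p\big(\sqrt{N\rho^{-d}}+\rho^{-d}\big)\le C\sqrt N\rho^{p-d/2}.$$
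Sum this over dyadic scales. For $\rho<N^{-1/d}$, use instead $W(\rho)\ge0$ and $W(1)\le CN^{1/2+\kappa/d}$. In either case,
$$W(1)-W(\rho)\le C\sqrt N\rho^{-\kappa},\qquad0<\rho\le1.\tag{4.4}$$

*Step 2: a lower bound for $V(\rho)$.* Choose a measurable maximizer of $S$ over the compact convex set $\mathcal G(\rho)$. Apply it to each translate of the sample, translate the result back, and average. This gives a maximizer $g_\rho$ that commutes with translations.

The signed measure $a\mapsto ES(ag_\rho)$ on the torus is then translation invariant. Hence, for bounded measurable $a$,
$$ES(ag_\rho)=8^{-d}W(\rho)\int a.\tag{4.5}$$
In particular, $V(\rho)\ge8^{-d}W(\rho)\int_Q\zeta$.

*Step 3: a local upper bound.* Let $J$ be a cube of side $9s/8$, where $s\le1$. Let $b:\mathbb R^d\to[0,1]$ be smooth and supported in $J$, with $|\nabla^jb|\le Cs^{-j}$ for $j\le q$. We claim that
$$E\sup_{f\in\mathcal G_J(s)}S(bf)\le8^{-d}W(1)\int b+C\sqrt Ns^{d-\kappa}.\tag{4.6}$$

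Put $g=\sum_jw_jg_{2^{-j}s}$. Since $\kappa<1-\beta$, (4.4) gives $W(1)-ES(g)\le C\sqrt Ns^{-\kappa}$. Take $k\ge cs^{-d}$ translates $J_i$ of $J$ that are disjoint on the torus, and let $b_i$ be the corresponding translates of $b$. For arbitrary $f_i\in\mathcal G_{J_i}(s)$, form the periodic function
$$\tilde g=g+\epsilon\sum_ib_i(f_i-g).$$

A pair $x,y$ meets at most two of the cubes and their periodic copies, and at most one cube contains both points. By Lemma 1(c) and (4.3), there is $a\in[0,1]$ such that
$$|\Delta\tilde g(x,y)|\le(1-\epsilon a)(L-c_0\sigma_s)+\epsilon aL+C\epsilon\sigma_s.$$
This is at most $L$ for a small constant $\epsilon$. Also $|\tilde g|\le B$, so $\tilde g\in\mathcal G(1)$. The $f_i$ were arbitrary, and therefore
$$\epsilon\sum_i\sup_{f\in\mathcal G_{J_i}(s)}S\big(b_i(f-g)\big)\le\sup_{\mathcal G(1)}S-S(g).$$
The $k$ terms on the left have the same expectation, and $ES(bg)\le8^{-d}W(1)\int b$ by (4.5). This proves (4.6).

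*Step 4: summation up to the boundary.* Take a Whitney decomposition of the interior of $Q$ into dyadic cubes $I$, whose sides $s_I\le1$ are comparable to their distances from the boundary. Take a smooth partition of unity $b_I$, with $b_I$ supported in $\frac98I\subset Q$ and $|\nabla^jb_I|\le Cs_I^{-j}$ [Stein (1970), Chapter VI]. At most $Cs^{1-d}$ dyadic cubes of side $s\le1$ contain a Whitney cube.

For $f\in\mathcal G_Q(1)$ and any dyadic cube $I\subset Q$, let $P_I$ be the Taylor polynomial of $f$ of degree $m$ at the center of $I$. Summing over Whitney cubes,
$$\zeta f=\sum_I\zeta b_I(f-P_I)+\sum_I\zeta b_IP_I.$$
We have $f-P_I\in\mathcal G_{(9/8)I}(s_I)$. By (4.6), the first sum contributes to $V(1)$ at most
$$8^{-d}W(1)\int_Q\zeta+C\sqrt N\sum_{s\text{ dyadic}}s^{1-\kappa}.$$

In the second sum, telescope $P_I$ along the dyadic ancestors of $I$ up to side one. The sum becomes
$$\sum_{J}(P_J-P_{J^+})\,\zeta\sum_{I\subset J}b_I.$$
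Here $J$ runs over dyadic cubes of side at most one that contain a Whitney cube, $J^+$ is the parent of $J$, and $P_{J^+}=0$ when $J$ has side one.

Suppose that $J$ has side $s$. The weight $\zeta\sum_{I\subset J}b_I$ does not depend on $f$, is bounded by one, and is supported in $2J$. The polynomial $P_J-P_{J^+}$ is bounded by $Cs^p$ there. Expanding it in rescaled monomials shows that the expected supremum of $S$ over this term is at most $Cs^p\sqrt{Ns^d}$. So the second sum contributes at most $C\sqrt N\sum_ss^{p+1-d/2}$.

Both series converge, since $\kappa<1$ and $p+1>d/2$. Thus
$$V(1)\le8^{-d}W(1)\int_Q\zeta+C\sqrt N.$$
Combine this with Step 2 and (4.4). ∎

**Proof of the Basic Lemma.** Put $\eta=L-[\phi_0]$, $N=nr^d$ and $Q=(Q_z-z)/r$. The box $Q$ has integer vertices and is one of finitely many possibilities. Let $P$ be the Taylor polynomial of $\phi_0$ of degree $m$ at $z$. Represent a function $\phi$ on $Q_z$ by
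$$f(x)=r^{-p}(\phi-P)(z+rx),\qquad x\in Q.$$
This preserves the quotients $\Delta$, and the functions in (2.2) are represented by members of $\mathcal G_Q(1)$. Let $f_0$ represent $\phi_0$.

Form $S$ from the points $(X_i-z)/r$ and the multipliers $\xi(X_i,Y_i)1\{X_i\in Q_z\}$. Then (4.1) holds for all $k$. If $f_z$ represents $\phi_z$, inequality (2.2) becomes
$$S(\zeta(f-f_z))\le\tau Nr^p.$$
Note that $Nr^{2p}\ge K_\tau$, and that we may assume $K_\tau\ge1$.

If $p>d/2$, take $f_z=f_0$ and $c_1=\eta$. Lemma 2 then gives the result. From now on let $p\le d/2$.

*The candidates.* Put $\tilde f(x)=\int f_0((1-\epsilon)x+\epsilon y)k(y)\,dy$, where $k$ is a smooth probability density supported in the interior of $Q$. If $\epsilon$ is small in terms of $\tau$, then
$$\|\tilde f-f_0\|_\infty\le\tau/2,\qquad |\Delta\tilde f(x,y)|\le\min\{L-\eta,\ C_\tau|x-y|^{1-\beta}\}.$$
Let $g$ be any mixture of scale $s$ on $Q$. By (4.3), there is a constant $K\ge1$ such that $|\Delta g(x,y)|\le\eta/2$ when $|x-y|\ge Ks$. When $|x-y|<Ks$, we have $|\Delta\tilde f|\le C_\tau(Ks)^{1-\beta}\sigma_s$.

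Fix $s=s_\tau\le1$ so small that $C_\tau(Ks)^{1-\beta}\le c_0/2$ and $Bs^p\le\tau/2$. Then every $f_z=\tilde f+g$ satisfies the rescaled form of (2.1) with $c_1=\min(\eta,c_0)/2$. This constant does not depend on $\tau$.

*Reduction to stationary noise.* Let $\pi(x,y)$ be the joint density of $(X,Y)$, and let $U$ be an independent uniform variable on $[0,1]$. Define
$$\xi^\circ=\xi(z,Y)\,1\Big\{X\in Q_z,\ U\pi(X,Y)\le\inf_{x\in Q_z}\pi(x,Y)\Big\},$$
and form $S^\circ$ from these multipliers. They satisfy (4.1) for all $k$. Given $\xi^\circ\ne0$, the point $X$ is uniform on $Q_z$ and independent of $\xi^\circ$.

For small $r$, the process $S^\circ$ therefore has the law of the restriction to $Q$ of a process as in Lemma 3. To construct that process, multiply the law of $\xi^\circ$ off zero by $8^d/|Q|$ and put the remaining mass at zero. This is possible because $P(\xi^\circ\ne0)\le Cr^d$.

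Put $\bar r=r^{\min(p,1)}$. As $x$ ranges over $Q_z$, the oscillation of $\xi(x,y)$ is at most $C\bar r$. That of $\pi(x,y)$ is at most $C\bar r(1+|y|)e^{L_0|y|}$. So the multipliers of $S-S^\circ$ satisfy (4.1) for $k=1,2$ with $N\bar r\ge1$ in place of $N$. Lemma 2(b), (4.2) and $N\ge r^{-2p}$ give
$$E\sup_{f\in\mathcal G_Q(1)}|(S-S^\circ)(\zeta f)|\le C(N\bar r)^\vartheta\le Cr^c\,Nr^p.$$

*Conclusion.* Let $M_1$ be the supremum of $S(\zeta f)$ over $\mathcal G_Q(1)$. Let $M_2$ be its maximum over mixtures of scale $s$, so that $M_2=\sum_jw_j\sup_{f\in\mathcal G_Q(2^{-j}s)}S(\zeta f)$. By Lemma 3 and $\kappa<1-\beta$,
$$EM_1-EM_2\le C\sqrt Ns^{-\kappa}+Cr^cNr^p\le\tau Nr^p/4,$$
provided that $K_\tau$ is large and $r_\tau$ is small.

By Lemma 2(a), with the stated probability, each of $M_1$, $M_2$ and $S(\zeta\tilde f)$ is within $\tau Nr^p/4$ of its mean. Take $g$ attaining $M_2$. Then, for every $f\in\mathcal G_Q(1)$,
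$$S(\zeta(f-\tilde f-g))\le M_1-M_2-S(\zeta\tilde f)\le\tau Nr^p.\qquad∎$$

Since $\Phi$ is compact in the supremum norm, an exact MLE $\phi^*$ exists. Write
$$u=\phi^*-\phi_0,\qquad \mu(v)=\gamma_n'(\phi^*)[v]=Z_n(v)-\int v\{A'(\phi^*)-A'(\phi_0)\}\,d\nu_n.$$
Compactness, identifiability and the uniform law of large numbers give $\|u\|_\infty\to0$ in probability. By Lemma 1(a) and Condition 2, with probability tending to one, $\|\nabla^j\phi^*\|_\infty<L_j$ for all $j\le m$. We work on this event. There, for $w\in C^m(D)$,
$$\mu(w)\le0\quad\text{whenever }[\phi^*+\epsilon w]\le L\text{ for all small }\epsilon>0.\tag{4.7}$$
In model (D), the path must be normalized by subtracting a constant. This changes neither its seminorm nor the derivative of $\gamma_n$, because $\mu(1)=0$.

Take $w=\hat\phi_n-\phi^*$ in (4.7). Since $A''\ge c$ on $[-L_0,L_0]$, every $\varepsilon_n$-MLE satisfies
$$\int(\hat\phi_n-\phi^*)^2\,d\nu_n\le C\varepsilon_n.\tag{4.8}$$

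**Lemma 4.** *There are constants $\delta,c_2\in(0,1)$ with the following property. Suppose that $\tau\le\delta$ and $\|u\|_\infty\le\delta r^p$. Suppose also that, for every $z\in r\mathbb Z^d\cap D$, we have $\nu_n(Q_z)\le Cr^d$ and there is a function $\phi_z$ satisfying (2.1) and (2.2). Let $a_z\ge0$ and $v\in C^q(D)$ satisfy $\sup_{Q_z}|\nabla^qv|\le c_2a_zr^{p-q}$ for every $z$. Then*
$$|\mu(v)|+c\sum_za_z\int\zeta_zu^2\,d\nu_n\le C\tau r^{2p+d}\sum_za_z.\tag{4.9}$$

**Proof.** Put $\omega_z=\sum_{z'}a_{z'}2^{-|z-z'|_\infty/r}$. Then $\omega_z\ge a_z$ and $\sum\omega_z\le C\sum a_z$. Moreover $\omega_{z'}\le8\omega_z$ when $|z-z'|_\infty\le3r$. We check that (4.7) applies to
$$w=\pm v+\sum_z\omega_z\zeta_z(\phi_z-\phi^*).$$

If $|x-y|>r/2$, Lemma 1(a) gives $|\Delta\phi^*(x,y)|\le[\phi_0]+C\delta^{\beta/p}$. For small $\delta$ this is less than $L$ by a fixed amount. Since $[w]<\infty$, these pairs satisfy the constraint for all small $\epsilon$.

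If $|x-y|\le r/2$, let $z$ be a grid point nearest to $x$. Then $\zeta_z(x)=\zeta_z(y)=1$, and only those $z'$ with $|z'-z|_\infty\le3r$ contribute. Put $b_{z'}=\omega_{z'}\min\{\zeta_{z'}(x),\zeta_{z'}(y)\}$. By Lemma 1(c) and the bound on $\nabla^qv$,
$$\Delta(\phi^*+\epsilon w)=\Big(1-\epsilon\sum b_{z'}\Big)\Delta\phi^*+\epsilon\sum b_{z'}\Delta\phi_{z'}+\epsilon\mathcal R$$
at $(x,y)$, where $|\mathcal R|\le C(\delta^{\beta/p}+c_2)\omega_z\sigma_r$. Since $b_z=\omega_z$, (2.1) gives
$$|\Delta(\phi^*+\epsilon w)|\le L-\epsilon\omega_z\sigma_r\{c_1-C(\delta^{\beta/p}+c_2)\}$$
whenever $\epsilon\sum\omega_{z'}\le1$. This is at most $L$ for small $\delta$ and $c_2$.

Thus $|\mu(v)|\le\sum_z\omega_z\,\mu(\zeta_z(\phi^*-\phi_z))$. Write $\phi^*-\phi_z=u-(\phi_z-\phi_0)$. By (2.1), (2.2) and $c\le A''\le C$,
$$\mu(\zeta_z(\phi^*-\phi_z))\le C\tau r^{2p+d}-c\int\zeta_zu^2\,d\nu_n.$$
Summation gives (4.9). ∎

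**Proof of Theorem 1.** With probability tending to one,
$$c|I|\le\nu_n(I)\le C|I|\quad\text{for all cubes }I\subset D\text{ of side at least }n^{-1/(p+d)}.\tag{4.10}$$
This is trivial in model (D). In model (R) it follows from binomial tail bounds for dyadic cubes. Note that $n^{-1/(p+d)}=o(h_n)$.

Take $\delta$ from Lemma 4, and a constant $\tau\le\delta$ to be chosen. Fix a dyadic $r_1\le r_\tau$. Let $R$ be dyadic with $Kh_n\le R<2Kh_n$. If $K$ is large, a union bound shows that, with probability tending to one, the conclusion of the Basic Lemma holds for all dyadic $r\in[R,r_1]$ and all $z$. By consistency we may also assume $\|u\|_\infty\le\delta r_1^p$. Let $\mathcal E_n$ be the intersection of all these events.

On $\mathcal E_n$, suppose that $\delta(r/2)^p<\|u\|_\infty\le\delta r^p$ for some dyadic $r\in[R,r_1]$. Lemma 1(b) and (4.10) give a grid point $z$ with
$$\int\zeta_zu^2\,d\nu_n\ge c_\delta r^{2p+d}.$$
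Apply (4.9) with $v=0$ and with $a$ the indicator of $z$. It bounds the same integral by $C\tau r^{2p+d}$. This is a contradiction once $\tau$ is small in terms of $\delta$. Hence
$$\|u\|_\infty\le\delta R^p\quad\text{on }\mathcal E_n.\tag{4.11}$$

Finally, write $\|\hat\phi_n-\phi^*\|_\infty=s^p$. If $s\ge R$, then Lemma 1(b), (4.8) and (4.10) give $s^{2p+d}\le C\varepsilon_n$. In either case $s\le Ch_n$. ∎

**Proof of Theorem 2.** By (4.8) and the Cauchy–Schwarz inequality, it suffices to bound $\mu(v)$. Apply Lemma 4 with $r=R$ and $a_z=c_2^{-1}R^{q-p}\sup_{Q_z}|\nabla^qv|$. On $\mathcal E_n$, simultaneously for all $v\in C^q(D)$,
$$|\mu(v)|\le CR^{p+q}\sum_zR^d\sup_{Q_z}|\nabla^qv|.\tag{4.12}$$

Let $\psi_{s,k}$ be a sufficiently smooth, compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$. Here $s\le1$ is the dyadic scale, and the scaling functions are included at $s=1$. At most $Cs^{-d}$ functions of scale $s$ meet $D$.

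For $s\ge R$, (4.12) gives $|\mu(\psi_{s,k})|\le CR^{p+q}s^{d/2-q}$. For $s<R$, (4.11) gives
$$|\mu(\psi_{s,k})|\le|Z_n(\psi_{s,k})|+CR^p\int|\psi_{s,k}|\,d\nu_n.$$
The right side has root mean square at most $C(n^{-1/2}+R^ps^{d/2})$. In both cases,
$$\big(E[\mu(\psi_{s,k})^2;\mathcal E_n]\big)^{1/2}\le CR^{p+d/2}\min\{1,(R/s)^{q-d/2}\}.$$

The wavelet coefficients of $v\in B^t_{1,\infty}$ satisfy $\sum_k|v_{s,k}|\le C_vs^{t-d/2}$ [Meyer (1992)]. The expansion converges in $L_2$, and $E|\mu(w)|\le C\|w\|_2$, so $\mu$ may be applied termwise. Since $d/2<t<q$,
$$E[|\mu(v)|;\mathcal E_n]\le C_vR^{p+d/2}\sum_ss^{t-d/2}\min\{1,(R/s)^{q-d/2}\}\le C_vR^{p+t}.$$
On the unit ball of $H^t$ we have $(\sum_kv_{s,k}^2)^{1/2}\le Cs^t$, and the expansion converges uniformly. The Cauchy–Schwarz inequality in $k$ bounds the expected supremum by the same series. This proves (2.3) and its uniform version.

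Since $\sqrt n\,h_n^{p+t}\to0$, the estimate is asymptotically linear with influence function $Yv(X)-\rho_v$ when $\varepsilon_n=o(1/n)$. By Condition 2, this function lies in the closed span of the scores. In model (R), it is the sum of $v(X)\xi(X,Y)$ and a centered function of $X$, which belong to the tangent spaces for $\phi$ and for the design law. An asymptotically linear estimate whose influence function is a gradient in the tangent space is regular and efficient [van der Vaart (1998), Lemma 25.23]. ∎

**Proof of Theorem 3.** Let $\phi^*_\theta$ be a least squares fit over $\Phi$, chosen as a function of the pairs $(X_i,Y_i-\theta T_i)$. Up to a constant, the profile log-likelihood is minus half a squared distance to a convex set. It is therefore concave and differentiable, with derivative
$$\Psi_n(\theta)=E_n[T\{Y-\theta T-\phi_\theta^*(X)\}].$$

Put $\tilde T=T-v^*(X)$ and $\theta_n=\theta_0+a/\sqrt n$, with $a$ fixed. Under the law with parameter $(\theta_n,\phi_0)$, the pairs $(X_i,Y_i-\theta_nT_i)$ follow model (R). With $u$ and $\mu$ computed from these pairs,
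$$\Psi_n(\theta_n)=E_n[\tilde T\{Y-\theta_nT-\phi_0(X)\}]-E_n[\tilde Tu(X)]+\mu(v^*).$$
Given the pairs, the $\tilde T_i$ are independent, centered and bounded. The second term thus has conditional standard deviation at most $C\|u\|_\infty/\sqrt n$, and is $o_P(n^{-1/2})$. The third is $o_P(n^{-1/2})$ by Theorem 2.

The two Gaussian laws are mutually contiguous, so these bounds also hold under $(\theta_0,\phi_0)$. Since $E(\tilde TT)=i_\theta$,
$$\sqrt n\,\Psi_n(\theta_0+a/\sqrt n)=G_n-ai_\theta+o_P(1),\qquad G_n=\sqrt n\,E_n[\tilde Te].$$
By monotonicity, this holds uniformly for bounded $a$. Integration shows that $n$ times the increment of the profile log-likelihood is $aG_n-a^2i_\theta/2+o_P(1)$, again uniformly for bounded $a$. By concavity, any point that maximizes it up to $o(1)$ equals $G_n/i_\theta+o_P(1)$. ∎

**Proof of Proposition 1.** By (4.8), it suffices to bound $\mu(1_{(-\infty,x]})$ uniformly in $x$. Convolve this indicator with a smooth probability density of scale $R$ supported in $[-R,R]$, and call the result $v_x$. Then (4.12) gives $|\mu(v_x)|\le CR^{p+1}$.

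The difference $1_{(-\infty,x]}-v_x$ is an average of signed indicators of intervals $I$ of length at most $R$. By (4.11), $|\mu(1_I)|\le|Z_n(1_I)|+CR^{p+1}$. For a bounded density, the supremum of $|Z_n(1_I)|$ over these intervals is $O_P(\sqrt{R\log n/n})$ [Stute (1982)]. This is $O_P(R^{p+1})$. ∎

**Proof of Proposition 2.** Let $v(x)=x_1$ if $p=1$, and $v(x)=\sum_ix_i^p/p!$ otherwise. Then $[v]=1$, and every $\phi\in\Phi$ satisfies $|\nabla^p\phi|\le L|\nabla^pv|$ almost everywhere. Let $\phi_0$ be $(1-\eta)Lv$ minus its normalizing constant, with $\eta>0$ small. The constants below do not depend on $\eta$.

We have $\mu(u)\le Z_n(u)$. Hence (4.7) gives, for every $g$ with $[g]\le L$,
$$(1-\eta)L\,\mu(v)=\mu(\phi^*)-\mu(u)\ge\mu(g)-Z_n(u).\tag{4.13}$$
Put $\lambda=n^{-1/d}$. Let $\mathcal S$ be the set of dyadic scales in $[\lambda,2\lambda)$ if $p<d/2$, and in $[\lambda,\lambda^{2/3}]$ if $p=d/2$. Put $b_n=\lambda^p|\mathcal S|^{1/2}$, so that $\sqrt n\,b_n\to\infty$.

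*An upper bound for $Z_n(u)$.* The array $\nabla^p\phi_0$ is constant. Also $\int_D\nabla^pu\to0$ in probability, because $\|\nabla^mu\|_\infty\to0$ in probability. Therefore
$$\int_D|\nabla^pu|^2=\int_D|\nabla^p\phi^*|^2-|\nabla^p\phi_0|^2+o_P(1)\le C\eta+o_P(1).$$
Extend $u$ to $\mathbb R^d$ by an operator bounded on both $H^p$ and $W^{p,\infty}$ [Stein (1970), Chapter VI]. Cut its wavelet expansion at scale $\eta^{1/d}\lambda$. The fine part is uniformly at most $C\eta^{p/d}\lambda^p$. For the coarse part, use the Cauchy–Schwarz inequality and
$$E\sum_ks^{2p}Z_n(\psi_{s,k})^2\le Cs^{2p-d}/n.$$
With probability tending to one, this gives
$$Z_n(u)\le\eta^{p/d}b_nH_n,$$
where $H_n\ge0$ and $EH_n\le C$ for large $n$. Since $\mu(u)\ge0$ by (4.7), we also obtain $\|u\|_2^2\le CZ_n(u)=O_P(b_n)$.

*A choice of $g$.* As in the matching lower bound of Ajtai, Komlós and Tusnády (1984), we add perturbations over scales. Using only wavelets supported in $D$, put
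$$g_0=|\mathcal S|^{-1/2}\sum_{s\in\mathcal S}s^{p+d/2}\sum_k\operatorname{sign}(Z_n(\psi_{s,k}))\,\psi_{s,k}.$$
Each $Z_n(\psi_{s,k})$ here has variance of order $1/n$ and fourth moment $O(n^{-2})$. So the mean and the root mean square of the nonnegative variable $Z_n(g_0)$ are both of order $b_n$. By the Paley–Zygmund inequality, $Z_n(g_0)\ge cb_n$ with probability bounded away from zero.

The wavelet square function characterization of Sobolev norms gives $\|g_0\|_{W^{p,4}}\le C$ [Meyer (1992)]. We next use the interpolation identity $(W^{p,2},W^{p,\infty})_{1/2,4}=W^{p,4}$ [DeVore and Scherer (1979)]. For each $K\ge1$ it provides $g_K$ with
$$\|g_K\|_{W^{p,\infty}}\le CK,\qquad\|g_0-g_K\|_{H^p}\le C/K.$$

Let $\Pi$ project onto the wavelets with scales in $\mathcal S$. It is a difference of two multiresolution projections, so it is bounded on $W^{p,\infty}$ uniformly in $n$. Since $\Pi g_0=g_0$, the Cauchy–Schwarz bound used above gives
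$$Z_n(\Pi g_K)\ge Z_n(g_0)-b_nH_n'/K,\qquad H_n'\ge0,\quad EH_n'\le C.$$
Moreover,
$$|\mu(\Pi g_K)-Z_n(\Pi g_K)|\le CK\|u\|_2\max_{s\in\mathcal S}s^p=o_P(b_n).$$

Fix $K$ large, take $g=(c/K)\Pi g_K$ in (4.13), and then fix $\eta$ small. By Markov's inequality, $\mu(v)\ge cb_n$ with probability bounded away from zero. Since $\hat\rho_v-\rho_v=Z_n(v)-\mu(v)$ and $Z_n(v)=O_P(n^{-1/2})$, the result follows. ∎

**Proof of Proposition 3.** At each small scale $s=2^{-j}$, select of order $s^{-d}$ wavelets with disjoint supports in $D$. With independent uniform signs $\omega_{s,k}$, put
$$f_\omega=1+c\sum_jj^{-2}s^{p+d/2}\sum_k\omega_{s,k}\psi_{s,k}.$$
For small $c$, each $f_\omega$ is a density whose logarithm satisfies Condition 2. Draw $\omega$, and then sample from $f_\omega$.

Choose $s=2^{-j}$ of order $n^{-a}$, where $1/(2p+d)<a<1/(2p+2t)$. The functions
$$v_n=s^{t+d/2}\sum_k\omega_{s,k}\psi_{s,k}$$
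are bounded in $C^t$, and $\int v_nf_\omega\ge cj^{-2}s^{p+t}$. The coefficients $\int\psi_{s,k}e^{\hat\phi_n}$ are at most $Cs^{p+d/2}$ in absolute value, because $\hat\phi_n\in\Phi$.

Condition on the data and on the signs at the other scales. The likelihood factors over $k$, so the signs at scale $s$ are conditionally independent. The expected absolute conditional mean of one sign is an average of total variation distances between sample laws that differ in that sign. It is therefore at most $C(ns^{2p+d})^{1/2}$. It follows that
$$E\Big|\int v_ne^{\hat\phi_n}\Big|\le Cs^{p+t}\{(ns^{2p+d})^{1/2}+s^{d/2}\}=o(j^{-2}s^{p+t}).$$
Hence $\sqrt n\,|\int v_n(e^{\hat\phi_n}-f_\omega)|\to\infty$ in joint probability. Along a subsequence, the same holds for almost every fixed $\omega$. Fix such an $\omega$.

The maps $v\mapsto\sqrt n\int v(e^{\hat\phi_n}-f_\omega)$ are continuous and linear from $C^t$ to the space of random variables with convergence in probability. If they were tight at every $v$, the Banach–Steinhaus theorem would make them uniformly tight on bounded subsets of $C^t$. The sequence $v_n$ rules this out. ∎
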